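\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[font=footnotesize,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\id}{\texttt{ID}}
\newcommand{\nid}{\texttt{NewID}}
\newcommand{\Post}{\texttt{Post}}
\newcommand{\Read}{\texttt{Read}}
\newcommand{\Poll}{\texttt{Poll}}
\newcommand{\Elect}{\texttt{Elect}}
\newcommand{\Rename}{\texttt{Rename}}
\newcommand{\JOIN}{\textsc{join}}
\newcommand{\MORE}{\textsc{more}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\name}{\operatorname{name}}

\title{\textbf{Message-Competitive Byzantine Renaming\\ via Approximate Agreement: A Simpler Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
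Strong order-preserving renaming asks $n$ nodes with distinct identities in $[N]$ to choose distinct new identities in $[n]$, in the same order. Consider a synchronous complete network with authenticated senders and $O(\log N)$-bit messages, in which a static adversary controls $f<(1/3-\delta)n$ nodes for a constant $\delta>0$. For $N=n^{O(1)}$ and with signatures, Bai, Fu, Wang, and Zheng recently showed that private coins suffice to solve the problem with high probability in polylogarithmic time. The correct nodes send $\tilde O(n+\min\{nf,T\})$ messages, where $T$ is the number of messages sent by faulty nodes. Their proof builds a verified committee and runs consensus and scalable leader election inside it.

We give a short proof of this theorem that uses neither consensus nor leader election. Self-elected nodes approximately agree on a weight for each identity, and the new identities are rounded prefix sums of the weights. The only outside facts needed are a Chernoff bound and the bound on the number of roots of a polynomial. The algorithm takes $O(\log^3 n)$ rounds, allows any $N$, and needs no signatures, provided that a receiver learns the true identity of each direct sender. A small change recovers the companion bound of $\tilde O(n)$ messages with shared randomness.
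\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Renaming}~\cite{attiya90} is the task of replacing long identities by short ones. Each of $n$ nodes starts with a distinct identity $\id(v)\in[N]=\{1,\dots,N\}$, and each correct node must output a new identity $\nid(v)$. The output is a \emph{strong and order-preserving} renaming if, for all correct nodes $v$ and $v'$,
\[
\nid(v)\in[n],\qquad\text{and}\qquad \id(v)<\id(v')\ \Longrightarrow\ \nid(v)<\nid(v').
\]

We work in a synchronous complete network in which all nodes start together. A node knows $n$, $N$, a constant $\delta>0$, and its own identity. It has one port to each node, itself included, but does not initially know who is behind the other ports. In each round it can send and read one message of $O(\log N)$ bits per port. Senders are \emph{authenticated}: the receiver of a message learns the true identity of the node that sent it. In particular, nobody can invent an identity to send under.

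Before the execution, an adversary chooses $f<(1/3-\delta)n$ \emph{faulty} nodes, which may behave arbitrarily. The other nodes are \emph{correct} and do not know $f$. The adversary is computationally unbounded and sees all states and messages, including those of the current round, but cannot predict future coin tosses. Message complexity counts the messages of correct nodes, and $T$ denotes the number of messages that faulty nodes send during the execution. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$.

Bai, Fu, Wang, and Zheng~\cite{bai26} gave the first Byzantine renaming algorithm with private coins, polylogarithmic time, and $\tilde O(n+\min\{nf,T\})$ messages. They assume in addition that $N=n^{O(1)}$ and that signatures allow forwarded messages to be verified. Their algorithm repeatedly makes exact collective decisions: whether a committee is acceptable, who the leader is, and whether the leader's assignment is valid. All of these rest on the scalable leader election of King, Saia, Sanwalani, and Vee~\cite{king06}, as adapted to inconsistent views in~\cite{augustine20}. This suggests a question: \emph{can the same bounds be proved without any exact agreement?}

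\subsection{Results and Contribution}

We show that they can, and that the proof becomes elementary.

\paragraph{Contribution I: Renaming without shared randomness.}
Our main result is a self-contained proof of the following statement, which implies the main theorem of Bai et al.~\cite[Theorem~1.4]{bai26}.

\begin{theorem}\label{thm:main}
Fix constants $\delta>0$ and $c\ge1$. In the model above, with authenticated senders and $f<(1/3-\delta)n$ statically chosen faulty nodes, there is an algorithm with private coins in which all correct nodes stop together after $O(\log^3 n)$ rounds. With probability at least $1-n^{-c}$, they output a strong and order-preserving renaming and send
\[
O\bigl((n\log n+\min\{nf,T\})\log^4 n\bigr)=\tilde O(n+\min\{nf,T\})
\]
messages of $O(\log N)$ bits each.
\end{theorem}

\paragraph{Contribution II: Renaming with shared randomness.}
The same argument gives their other renaming theorem~\cite[Theorem~1.1]{bai26}.

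\begin{theorem}\label{thm:shared}
In the setting of Theorem~\ref{thm:main}, suppose that the nodes also share random bits, drawn after the identities and the faulty nodes are fixed. Then the same guarantees hold with $O(n\log^4 n)$ messages, whatever the value of $T$.
\end{theorem}

On the way to their result, Bai et al.\ prove a committee election theorem that also yields binary consensus~\cite[Theorem~1.2 and Corollary~1.3]{bai26}. We neither use nor reprove those two statements. Much of our simplification comes from showing that a far weaker committee is enough for renaming.

\subsection{Related Work}

\paragraph{Renaming.}
Subquadratic Byzantine renaming was first obtained in~\cite{bai25}, with shared randomness and a running time roughly linear in $f$. The proof in~\cite{bai26} is the only earlier one we know for the bounds considered here.

The idea of solving order-preserving renaming by approximate agreement is due to Okun~\cite{okun10}, who treated crash faults. Denysyuk and Rodrigues~\cite{denysyuk13} extended it to $t<n/3$ Byzantine nodes that may lie about their identities, using all-to-all communication and $n+t-1$ names. They approximate ranks, stretch them slightly before rounding, and validate every vote so that order is preserved. A second algorithm of theirs, for $n>2t^2+t$ and $n^2$ names, takes prefix sums of echo counts. We borrow both the stretching and the prefix sums.

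Approximate agreement on membership bits, followed by a weighted sum, was used by Freitas, Kuznetsov, and Tonkikh~\cite{freitas22} to generate randomness. Our update rule is a two-level version of the classical trimmed midpoint~\cite{dolev86,welch88}. Khanchandani and Wattenhofer~\cite{khanchandani21} showed that approximate agreement does not require a known set of participants.

\paragraph{Committee election.}
Self-election with a doubling probability, together with a local test for too many candidates, comes from Augustine, King, Molla, Pandurangan, and Saia~\cite{augustine20}, who tolerate $(1/4-\delta)n$ faults. Bai et al.~\cite{bai26} reach $(1/3-\delta)n$ by also checking the union of the nodes' candidate lists. Both run Byzantine agreement to decide when to stop doubling. We keep the doubling and the local test, and drop the filtering of lists, the check on their union, and the agreement. Our panels, described next, are in the spirit of Bracha's small groups that act as virtual processors~\cite{bracha87}.

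Like~\cite{bai26}, we move long messages by spreading them over the whole network. We do this by standard Reed--Solomon dispersal~\cite{rabin89,das21}, in place of signed fragments and random relays.

\section{Technical Overview}\label{sec:overview}

\paragraph{Weights in place of a leader.}
A few correct nodes, the \emph{members}, collect everyone's identity. Their lists differ, because a faulty node can answer some members and ignore others. We view a list as a table of weights, with a large weight $W$ for a present identity and $0$ for an absent one. The members run approximate agreement on each weight. Correct identities keep weight $W$, unused identities keep weight $0$, and all disagreements fall to at most $1$. The prefix sums at two correct identities are then at least $W-n$ apart, even when different members compute them. Dividing by $W-n$ and rounding down gives a valid renaming, so nothing has to be verified afterwards.

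\paragraph{Panels in place of a common committee.}
Any faulty node can claim to be a member, and the adversary can cheaply flood a few chosen nodes with such claims. A node therefore cannot rely on its own view. We ask only that somewhat more than $2n/3$ correct nodes each hold a \emph{panel}: a short list of identities, more than two thirds of which belong to members. Different panels need not be related. To consult the members, a node borrows the panels of a few random nodes and discards extreme values twice, first within each panel and then across panels. A median of medians survives this trimming at every correct node, which is all that approximate agreement needs.

\paragraph{Local stopping in place of consensus.}
Since panels may come from different phases of the doubling, the nodes need not agree on a final phase. A node draws its panel as soon as it is not flooded, and until then it asks for more members. A node stops volunteering as soon as it hears few such requests. When the first correct node stops, almost all correct nodes already have good panels. Each request, and each node that keeps volunteering, is charged to messages of the adversary.

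\section{Preliminary}\label{sec:prelim}

Assume $n\ge2$ and $\delta<1/3$. Logarithms are to base two. Set
\[
\epsilon=\delta/5,\qquad q=\lceil C\log n\rceil,\qquad W=\text{the least power of two greater than } n(n+1),
\]
where $C$ is a sufficiently large constant depending on $\delta$ and $c$. Every step below occupies a fixed block of rounds, and messages that do not fit the current step are ignored. Every correct node answers the requests that fit the current step, whoever sends them. We use two communication primitives.

\subsection{Coded Forwarding}

A \emph{table} is a function $w:[N]\to\{0,\dots,W\}$ with at most $n$ nonzero values. It is described by $n$ pairs $(y,w(y))$ of $O(\log N)$ bits each, padding if necessary. Fix a field of size $2^{O(\log N)}$, large enough that one element can encode three pairs, and regard the numbers in $[N]$ as distinct field elements. Encode a table $w$ as the $\lceil n/3\rceil$ coefficients of a polynomial $P_w$, whose degree is then less than $n/3$.

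\begin{itemize}[itemsep=0ex]
\item $\Post(w)$: send $P_w(\id(v))$ to each node $v$ whose identity the caller knows. The receiver stores this value under the caller's identity, replacing any older value. This takes one round.
\item $\Read(z)$: ask all nodes for the value stored under identity $z$. Return a table $w$ for which more than $2n/3$ nodes $v$ answered $P_w(\id(v))$, or the zero table if there is none. This takes two rounds.
\end{itemize}

\begin{lemma}\label{lem:read}
If a correct node $u$ has heard from all correct nodes and then posts $w$, then $\Read(\id(u))$ returns $w$ at every correct node until $u$ posts again.
\end{lemma}

\begin{proof}
More than $2n/3$ nodes are correct, so $w$ qualifies. If $w'$ also qualifies, then $P_w$ and $P_{w'}$ agree at more than $n/3$ points. Their degrees are less than $n/3$, so $w'=w$.
\end{proof}

\subsection{Random Polling}

A \emph{panel} is a list of $3q$ identities, with repetitions allowed. After the election, every correct node will hold one.

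\begin{itemize}
\item $\Poll$: choose $3q$ ports independently and uniformly, using fresh coins, and ask each chosen node for its panel. Return the $3q\times3q$ array whose $i$th row is the answer from the $i$th choice. A port chosen more than once is asked only once, and missing entries are filled arbitrarily. This takes $3q+1$ rounds.
\end{itemize}

For a $3q\times3q$ array $X$ of integers, define $\lo(X)$ by taking the $q$th smallest entry of each row and then the $q$th smallest of the results. Thus
\begin{equation}\label{eq:lo}
\lo(X)\le\theta\quad\Longleftrightarrow\quad\text{at least $q$ rows each have at least $q$ entries that are $\le\theta$}.
\end{equation}
Define $\hi(X)$ in the same way with ``largest'' in place of ``smallest''.

\section{Renaming Algorithm without Shared Random Bits}\label{sec:alg}

The algorithm runs \Elect{} once and then \Rename{} once.

\subsection{Committee Election}

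Figure~\ref{fig:elect} shows the election. Each phase has two rounds, one for \JOIN{} messages and one for \MORE{} messages. An inactive node no longer volunteers but carries out all other steps. The last phase has $k=n$, so every correct node obtains a panel.

A \emph{member} is a correct node that sends \JOIN{} in some phase. A node is \emph{good} if it is correct and more than $2q$ entries of its panel are identities of members. A node knows whether it is a member, but need not know whether it is good.

\begin{figure}[ht]
\hrule\vspace{1ex}
\Elect{} at node $v$. Initially $v$ is active and has no panel.
\vspace{1ex}\hrule\vspace{1ex}
For each phase $j=1,\dots,\lceil\log n\rceil$, with $k=\min\{2^jq,\,n\}$:
\begin{enumerate}[itemsep=0ex,topsep=1ex]
\item If $v$ is active, then with probability $k/n$ send \JOIN{} to all nodes.
\item Let $S$ be the set of identities from which \JOIN{} arrived in this phase, or $\{\id(v)\}$ if there are none. If $v$ has no panel and $|S|\le(1+2\epsilon)k$, draw a panel of $3q$ independent uniform samples from $S$.
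\item If $v$ still has no panel, send \MORE{} on a uniformly random set of $k$ ports.
\item If fewer than $\epsilon k$ \MORE{} messages arrived in this phase, become inactive permanently.
\end{enumerate}
\hrule
\caption{The procedure \Elect.}\label{fig:elect}
\end{figure}

\subsection{Distribute New Identities}

Figure~\ref{fig:rename} shows the rest of the algorithm. Members collect identities, bring their tables together, and send each node a proposed name. Each node then trims the proposals it has received.\footnote{If an update would create more than $n$ nonzero weights, the member keeps its old table. Lemma~\ref{lem:weights} shows that, with high probability, this never happens.}

\begin{figure}[ht]
\hrule\vspace{1ex}
\Rename. Steps 1--3 are run by each member $u$, and Step 4 by each correct node $v$.
\vspace{1ex}\hrule
\begin{enumerate}[itemsep=0.5ex,topsep=1ex]
\item Ask all nodes to reply. Set $w_u(y)\gets W$ if a node with identity $y$ replied, and $w_u(y)\gets0$ otherwise.
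\item Repeat $\log W$ times:
\begin{enumerate}[itemsep=0ex,topsep=0ex]
\item Run $\Post(w_u)$, and then set $Z\gets\Poll$.
\item For each of the $9q^2$ positions $(i,j)$ in turn, set $\tau_{ij}\gets\Read(Z_{ij})$.
\item For each $y\in[N]$, let $X=(\tau_{ij}(y))_{i,j}$ and set $w_u(y)\gets\lfloor(\lo(X)+\hi(X))/2\rfloor$.
\end{enumerate}
\item To each node $v$ that replied in Step 1, send
\[
\name_u(v)=\Bigl\lfloor\frac{r_u(v)}{W-n}\Bigr\rfloor,\qquad\text{where } r_u(v)=\sum_{y\le\id(v)}w_u(y).
\]
\item Set $Z\gets\Poll$. Let $X_{ij}$ be the integer received from identity $Z_{ij}$ in Step 3, or $0$ if there was none. Output $\nid(v)=\lo(X)$.
\end{enumerate}
\hrule
\caption{The procedure \Rename.}\label{fig:rename}
\end{figure}

\section{Analysis for the Algorithm without Shared Randomness}\label{sec:analysis}

\subsection{Preliminary}

We use the following form of the Chernoff bound. If $Y$ is a sum of independent indicators with mean $\mu\le m$, then $\Pr[|Y-\mu|>\epsilon m]\le2e^{-\epsilon^2m/3}$. We apply it to four kinds of counts:
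\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item in each phase, the number of correct nodes that send \JOIN;
\item in each phase and for each correct node, the number of \MORE{} messages it receives from correct nodes;
\item for each correct node, the number of entries of its panel that belong to correct nodes;
\item for each poll by a correct node, the number of choices that land in a set $A$ of nodes, for at most $2n+1$ sets $A$ determined before the poll. These sets are named in Section~\ref{subsec:rename}.
\end{enumerate}
Conditioned on the execution up to the moment its coins are tossed, each count $Y$ is a sum of independent indicators, with some conditional mean $\mu$. There are $O(n^2\log n)$ counts. For large enough $C$, a union bound shows that with probability at least $1-n^{-c}$ all of them satisfy
\begin{equation}\label{eq:conc}
|Y-\mu|\le\epsilon\max\{\mu,q\}.
\end{equation}
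\emph{All lemmas in this section are about executions in which \eqref{eq:conc} holds.} In (i) and (ii) the deviation is then at most $\epsilon k$: we have $\mu\le k$, and either $k\ge q$, or $k=n$ and the count is not random. In (iii) and (iv) the deviation is at most $\epsilon\cdot3q$.

\subsection{Correctness of the committee election process}

\begin{lemma}\label{lem:good}
At least $(2/3+3\epsilon)n$ nodes are good.
\end{lemma}

\begin{proof}
Let $j^*$ be the first phase in which some correct node becomes inactive, or the last phase if this never happens. In each phase $j\le j^*$, all correct nodes are active in Step~1. There are more than $(2/3+5\epsilon)n$ of them, so at least $(2/3+4\epsilon)k$ send \JOIN. A correct node that draws its panel in such a phase therefore samples from a set in which the fraction of members is at least
\[
\frac{2/3+4\epsilon}{1+2\epsilon}\ge\frac23+2\epsilon .
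\]
Its panel has at least $(2/3+\epsilon)3q>2q$ member entries, so the node is good.

It remains to show that the number $U$ of correct nodes with no panel after phase $j^*$ is less than $2\epsilon n$. If $j^*$ is the last phase, then $U=0$. Otherwise some correct node received fewer than $\epsilon k$ \MORE{} messages in phase $j^*$. By \eqref{eq:conc} it received at least $Uk/n-\epsilon k$ of them, so $U<2\epsilon n$.
\end{proof}

\subsection{Correctness of the renaming process}\label{subsec:rename}

The next lemma says that trimming keeps every node within the range of the members' values, and that all the trimmed ranges have a point in common.

\begin{lemma}\label{lem:poll}
Suppose that each member $u$ holds an integer $x_u\in[a,b]$, determined before a correct node runs \Poll. Let $X$ be obtained from the returned array by replacing the identity of each member $u$ by $x_u$, and all other entries by arbitrary integers. Then
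\[
a\le\lo(X)\le m\le\hi(X)\le b,
\]
where $m$ depends only on the values $x_u$ and the panels of the good nodes.
\end{lemma}

\begin{proof}
Let $G$ be the set of good nodes. For $v\in G$, let $m_v$ be a median of the values of the member entries in its panel. There are more than $2q$ such entries, so at least $q$ have value $\le m_v$ and at least $q$ have value $\ge m_v$. Let $m$ be a median of $(m_v)_{v\in G}$, and put
\[
G^-=\{v\in G:m_v\le m\},\qquad G^+=\{v\in G:m_v\ge m\}.
\]
These sets are determined before the poll. By Lemma~\ref{lem:good}, each has size at least $|G|/2\ge(1/3+\epsilon)n$. Applying \eqref{eq:conc} to $G$, $G^-$, and $G^+$, we find that more than $2q$ rows come from $G$, at least $q$ from $G^-$, and at least $q$ from $G^+$.

Each row from $G^-$ has at least $q$ entries $\le m$, so $\lo(X)\le m$ by \eqref{eq:lo}. Each row from $G$ has fewer than $q$ entries below $a$, and there are fewer than $q$ other rows, so $\lo(X)\ge a$. The bounds on $\hi(X)$ are symmetric.
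\end{proof}

The sets needed in count (iv) are thus $G$ and the following pairs $G^\pm$. For a poll in Step~2, there is one pair for each of the $n$ identities $y$ held by nodes, with $x_u=w_u(y)$. For the poll of $v$ in Step~4, there is one pair, with $x_u=\name_u(v)$. When all the $x_u$ are equal we have $G^\pm=G$, so such applications of the lemma need no further sets.

\begin{lemma}\label{lem:weights}
After $t$ iterations of Step~2, where $0\le t\le\log W$, every member $u$ holds a table $w_u$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0ex,topsep=1ex]
\item $w_u(y)=W$ if $y$ is the identity of a correct node, and $w_u(y)=0$ if $y$ is the identity of no node;
\item $|w_u(y)-w_{u'}(y)|\le W/2^t$ for every member $u'$ and every $y\in[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$ this holds because all correct nodes reply and senders are authenticated. Consider iteration $t\ge1$ and fix $y$. Let $a$ and $b$ be the least and greatest values of $w_u(y)$ over all members at the start of the iteration. By Lemma~\ref{lem:read}, the members' tables are read correctly, so Lemma~\ref{lem:poll} applies with $x_u=w_u(y)$ and with the same $m$ at every member. Each midpoint $(\lo(X)+\hi(X))/2$ therefore lies in
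\[
\Bigl[\frac{a+m}{2},\frac{m+b}{2}\Bigr]\subseteq[a,b].
\]
As $a$ is an integer, rounding down keeps it in $[a,b]$. This preserves (a), and so the updated function is again a table. The displayed interval has length $(b-a)/2\le W/2^t$. As $W/2^t$ is an integer, the rounded midpoints also differ by at most $W/2^t$, which is (b).
\end{proof}

\begin{lemma}\label{lem:names}
The outputs form a strong and order-preserving renaming.
\end{lemma}

\begin{proof}
Let $u,u'$ be members and let $v$ be correct. Lemma~\ref{lem:weights}(a) gives $W\le r_u(v)\le nW$. Since $W>n(n+1)$, we have $nW<(n+1)(W-n)$, and hence $\name_u(v)\in[n]$.

Now let $v'$ be correct with $\id(v)<\id(v')$. The identity of $v'$ has weight $W$. By Lemma~\ref{lem:weights} with $t=\log W$, the final tables of $u$ and $u'$ differ in at most $n$ places, and by at most $1$ in each. Therefore
\[
r_{u'}(v')\ \ge\ r_{u'}(v)+W\ \ge\ r_u(v)+(W-n),
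\]
which gives $\name_{u'}(v')>\name_u(v)$.

So every member's proposal to $v$ lies in $[n]$ and is smaller than every member's proposal to $v'$. By Lemma~\ref{lem:poll}, each correct node outputs an integer between the least and the greatest proposal that members made to it. The lemma follows.
\end{proof}

\subsection{Complexity analysis}

Let $B=\min\{nf,T\}$, evaluated on the execution at hand. In any one round, the correct nodes together read at most $B$ messages from faulty nodes.

\begin{lemma}\label{lem:size}
Correct nodes send at most $B/\epsilon$ \MORE{} messages per phase, and there are $O((B/n+\log n)\log n)$ members.
\end{lemma}

\begin{proof}
Fix a phase. At most $(1+\epsilon)k$ correct nodes send \JOIN{} in it. A correct node that sends \MORE{} has read more than $(1+2\epsilon)k$ \JOIN{} messages in this phase, so more than $\epsilon k$ of them came from faulty nodes. Hence at most $B/(\epsilon k)$ correct nodes send \MORE, and they send at most $B/\epsilon$ such messages.

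Counting faulty senders too, the correct nodes read at most $B/\epsilon+B\le2B/\epsilon$ \MORE{} messages. So at most $2B/(\epsilon^2k)$ correct nodes stay active. Each of these volunteers in the next phase with probability at most $2k/n$, so count (i) for that phase has $\mu\le4B/(\epsilon^2n)$. In the first phase, $\mu\le2q$. By \eqref{eq:conc}, each of the $\lceil\log n\rceil$ phases adds $O(B/n+q)$ members.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The schedule is fixed and has $O(\log n+q^2\log W)=O(\log^3n)$ rounds. With probability at least $1-n^{-c}$, all counts satisfy \eqref{eq:conc}, and then the output is correct by Lemma~\ref{lem:names}.

Let $K$ be the number of members. Every message of a correct node is of one of four kinds, and in any one round there are at most:
\begin{itemize}[itemsep=0ex,topsep=1ex]
\item $2nK$ messages sent by or to a member;
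\item $B/\epsilon$ \MORE{} messages;
\item $B$ answers to faulty nodes, since the requests being answered were all read in a single round;
\item $3qn$ messages belonging to the polls of correct nodes in Step~4.
\end{itemize}
By Lemma~\ref{lem:size}, this is $O((B+n\log n)\log n)$ messages per round. Multiplying by the number of rounds gives the stated bound.
\end{proof}

\section{Renaming with Shared Random Bits}\label{sec:shared}

Shared bits let the nodes recognize legitimate candidates, by means of the random pool used in~\cite{bai26}. One phase of election then suffices, and requests from outside the pool can be ignored.

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Let $k=\min\{q,n\}$. Use the shared bits to put each $y\in[N]$ into a pool independently with probability $k/n$, and call a node an \emph{insider} if its identity is in the pool. In place of \Elect, the correct insiders become members and send \JOIN{} to all nodes. Each correct node draws its panel from the insiders it heard from.

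In \eqref{eq:conc}, replace counts (i) and (ii) by the number of insiders and the number of correct insiders. There are then at most $(1+\epsilon)k$ insiders, of which at least $(2/3+4\epsilon)k$ are correct. The calculation in the first paragraph of the proof of Lemma~\ref{lem:good} shows that every correct node is good.

Run \Rename{} with two changes. First, only requests from insiders are answered. This does not affect the members, so Lemma~\ref{lem:weights} still holds. Second, in Step~4 each node uses $3q$ copies of its own panel in place of a poll. It thus outputs the $q$th smallest value over its panel. Fewer than $q$ of the $3q$ entries are not members, so this value lies between the least and the greatest proposal of members, and the proof of Lemma~\ref{lem:names} applies.

Every message of a correct node now has an insider at one end. There are $O(n\log n)$ such messages in each of the $O(\log^3n)$ rounds.
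\end{proof}

\end{document}
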